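\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Sharp limits on how geometry can alter threshold dynamics in synaptic-crowding networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Degree-based mean-field theory ignores geometry, although spatial networks contain short loops and rare regions that can nucleate a global change of state. We determine how much this matters for $N\to\infty$ independently wired neurons, updated synchronously from an independent random state. For a fixed law of Boolean rules with finite mean in-degree, inhibition included, we prove that mean-field theory holds for all time under two conditions: two draws of a neuron's inputs have expected overlap $o(1/\log N)$, and the mean-field orbit converges to a fixed point in the ordered phase. Overlap $O(1/\log N)$ does not suffice. For synaptic-crowding networks without rewiring, we then find the exact window of initial activities in which some ordering of the candidate sources can change the outcome. At fixed in-degree $k$ and quorum between $2$ and $k-1$, its endpoints are obtained by clamping one synapse per neuron. At fixed crowding strength, with the quorum a fixed fraction in $(0,1)$ of the mean degree, its width is $(1+o(1))\log\log N/\log N$. A single tree metric attains both windows. Finally, at crowding strength $\alpha$ and quorum of order $(\log N)^{1/3}$, the persistence of subthreshold activity on lattices that are not fully rewired has a sharp transition at quorum $(2\log N/\alpha)^{1/3}$.
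\end{abstract}

\maketitle

\section{Introduction}

Two networks with identical in-degrees can differ greatly in who is connected to whom. The heterogeneous mean-field (HMF) map cannot tell them apart. Here we ask when the dynamics can. For crowding networks started from a random state, in the two scaling regimes of Section~\ref{sec:window}, the answer is simple. Geometry acts through the synapses that a neuron makes with its first $\log N$ candidates. Without rewiring, the worst geometry affects exactly the range of initial activities that an adversary controlling these synapses could affect.

The question comes from the crowding model of Fukushima~\cite{Fukushima}. Each neuron scans a list of candidate sources and becomes exponentially more reluctant with every acceptance. The in-degree law does not depend on the order of the list, so geometry can be varied freely at fixed degree statistics. From mean-field calculations and simulations, Ref.~\cite{Fukushima} concludes that degrees largely set the basin boundary, while local structure mainly affects non-absorbing outcomes near it. That work does not prove the first conclusion, and it leaves open whether the non-absorbing outcomes are transients or attractors.

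A basin is defined by an infinite trajectory, and this is the main obstacle to a proof. Tree approximations last only for a limited time. Expansion arguments, which show that every small active set shrinks, are unavailable, since in a general geometry a tiny set may ignite the whole network. Directed couplings provide no energy function.

The long-time validity of macroscopic equations is an old question in statistical neurodynamics~\cite{Amari74,AYK} and in the annealed theory of Boolean networks~\cite{DP}. Rossi, Como and Fagnani~\cite{RCF} justified the threshold recursion on directed configuration models by a local tree approximation. Other rigorous work treats majority dynamics on random graphs without geometry~\cite{GoelSah}, irreversible activation on directed graphs with vertex weights~\cite{DMP}, and static equilibria on undirected networks in which each neighbour has small weight~\cite{Peski}. Closest in spirit are Tlusty and Eckmann~\cite{TE}. For irreversible activation in Euclidean space, they argued heuristically that a network behaves like a random graph when many more than $\log N$ neurons lie within its connection range. The scale $\log N$ is theirs. Theorem~\ref{thm:diffuse} establishes it for reversible Boolean dynamics in the ordered phase, with no assumption on the embedding.

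Our main tool replaces the frozen wiring of each neuron by one uniform random number. For irreversible processes this is the random-threshold construction of Sellke~\cite{Sellke} and of Kempe, Kleinberg and Tardos~\cite{KKT}. We use nested intervals, as in arithmetic coding, to extend it to neurons that switch back and forth. It lets us confine all future changes of state to a set whose members are chosen independently.

\paragraph{Testable predictions.}
The theorems are asymptotic, and they suggest three numerical comparisons.
\begin{enumerate}
\item \textbf{A distance kernel alone leaves basins unchanged.} If each neuron draws a bounded number of inputs from Kleinberg's kernel $d^{-D}$, the basins of the linearly stable HMF fixed points of threshold dynamics are exact in the limit.
\item \textbf{Shared first candidates create mixed outcomes.} For majority dynamics at in-degree five, no crowding geometry changes the macroscopic outcome outside $0.232\ldots\le x\le 0.767\ldots$. Without rewiring, a modular geometry changes it throughout the interior of this interval.
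\item \textbf{Low thresholds leave permanent assemblies.} On lattices with rewiring probability below one and quorum $\gamma(2\log N/\alpha)^{1/3}$, $0<\gamma<1$, activity survives even from a start well below threshold.
\end{enumerate}

\paragraph{Contributions.}
(i) For diffuse wiring in the ordered phase, we couple entire infinite trajectories to independent mean-field trajectories, and we show that the order of the diffuseness condition is optimal (Theorem~\ref{thm:diffuse}, Proposition~\ref{prop:sharp}).
(ii) At fixed in-degree and at fixed crowding strength, with quorums away from the extremes, we bound the effect of every geometry. Without rewiring, both bounds are attained (Theorems~\ref{thm:degree} and~\ref{thm:alpha}).
(iii) At quorums of order $(\log N)^{1/3}$, we locate the transition to permanent non-absorbing outcomes on lattices and find the exponent of the surviving activity (Theorem~\ref{thm:assembly}).

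\section{Model}

\subsection{Independently wired networks}

There are $N$ neurons with states $s_j(t)\in\{0,1\}$. The active set is $S_t$ and the activity is $x_N(t)=|S_t|/N$. The \emph{wiring} of neuron $j$ consists of a Boolean rule $g$ of some arity $k$ and distinct inputs $i_1,\dots,i_k$. It is drawn once, and then
\begin{equation}
s_j(t+1)=g\bigl(s_{i_1}(t),\dots,s_{i_k}(t)\bigr).
\end{equation}
Different neurons have independent wirings. We write $\Prob_j$ for the law of the wiring of $j$, and $p_{ij}$ for the probability that $i$ is an input of $j$. Initial states are independent of each other and of the wirings, and each equals $1$ with probability $x$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

\subsection{Crowding in an arbitrary geometry}

A \emph{geometry} assigns to each neuron an ordering of the other $N-1$ neurons. Following Ref.~\cite{Fukushima}, the neuron scans this list and accepts a candidate with probability $e^{-\alpha r}$, where $r$ is the number already accepted. This count is Morris's approximate counter~\cite{Morris,Flajolet}. Each accepted edge is then rewired, independently with probability $\rho$, to a uniformly chosen source not currently connected to the target. The in-degree law $P_\alpha$ and its mean $\kappa$ depend neither on the geometry nor on $\rho$.

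Every metric gives a geometry by nearest-first ordering. Statements made ``in every geometry'' are uniform over all orderings. They therefore also cover the random and softened orderings of Ref.~\cite{Fukushima}.

\subsection{Threshold dynamics}

Under threshold $\theta$, a neuron of in-degree $k$ becomes active if and only if at least $(k+\theta)/2$ of its inputs are active. We call this number its \emph{quorum}. This is the rule of Ref.~\cite{Fukushima}, including its tie convention, and its HMF map is
\begin{equation}
F_\alpha(x)=\sum_k P_\alpha(k)\,\Prob\bigl(\Bin(k,x)\ge (k+\theta)/2\bigr).
\end{equation}
The dynamics is monotone in the initial set. Exchanging active and inactive states replaces $\theta$ by $1-\lceil\theta\rceil$. We call this the \emph{flip symmetry}.

\section{Mean-field dynamics for all time under diffuse wiring}

Fix a law $\nu$ on Boolean rules with finite mean arity. Take a tree in which every node has an independent rule from $\nu$, one child per argument, and an independent initial state of mean $x$. The trajectory $\xi=(\xi_t)_{t\ge0}$ of the root is the \emph{mean-field trajectory}. Its means $x_t=\E\xi_t$ satisfy $x_{t+1}=F(x_t)$, where $F(y)$ is the probability that a rule from $\nu$ returns $1$ on independent inputs of mean $y$.

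An input is \emph{pivotal} if flipping it changes the output. Let $\Lambda(y)$ be the expected number of pivotal inputs at density $y$. The condition $\Lambda<1$ defines the ordered phase~\cite{DP}. For increasing rules, differentiating $F$ gives $\Lambda=F'$, so the condition is linear stability.

\begin{theorem}[Diffuse wiring]\label{thm:diffuse}
Suppose that the law of the rule of $j$ tends to $\nu$ in total variation, uniformly in $j$, and that
\begin{equation}\label{eq:diffuse}
\max_j\sum_i p_{ij}^2=o(1/\log N).
\end{equation}
Suppose also that $x_t\to x_\infty$ with $\Lambda(x_\infty)<1$. Then $\xi$ is almost surely eventually constant, and the network can be coupled with independent copies $\xi^{(1)},\dots,\xi^{(N)}$ of $\xi$ so that
\begin{equation}\label{eq:coupling}
\max_j\Prob\bigl(s_j(t)\ne\xi^{(j)}_t\text{ for some }t\ge0\bigr)\longrightarrow0 .
\end{equation}
In particular, $\sup_{t\ge0}|x_N(t)-x_t|\to0$ in probability.
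\end{theorem}

The proof is in Appendix~\ref{app:diffuse}. The sum in Eq.~\eqref{eq:diffuse} is the expected number of inputs shared by two independent wirings of one neuron. Nothing is assumed about out-degrees, connectivity or spectral gaps, and the inputs of one neuron may be arbitrarily dependent.

For example, let each site of a $D$-dimensional torus draw a bounded number of inputs without replacement, with weights $d^{-s}$ at distance $d$. If $0\le s\le D$, the sum in Eq.~\eqref{eq:diffuse} is $O(1/\log^2N)$. The theorem thus applies up to and including Kleinberg's exponent~\cite{Kleinberg}.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:diffuse} is false if $o(1/\log N)$ is replaced by $O(1/\log N)$.
\end{proposition}

\begin{proof}
Use the rule ``at least two of four'' and $0<x<(5-\sqrt{13})/6$, so that $x_t\to0$ and $\Lambda(0)=0$. Place groups of between $m$ and $2m$ neurons around a cycle, where $m=\lfloor c\log N\rfloor$ and $0<2c\log(1/x)<1$. Each neuron draws two inputs uniformly from its own group and two from the preceding group. Since $(N/2m)x^{2m}\to\infty$, w.h.p.\ some group starts fully active. Such a group stays active and activates its successor, so eventually all neurons are active.
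\end{proof}

\section{The window in which geometry matters}\label{sec:window}

Without rewiring, crowding along a fixed list violates Eq.~\eqref{eq:diffuse}, because the first candidate is always accepted. We now measure the largest possible effect of the early candidates.

\subsection{A modular tree metric}

Divide the neurons as evenly as possible into $\lceil N^{1/\log\log N}\rceil$ modules. Join the $a$-th neuron of each module to an auxiliary module centre by an edge of length $a$. Join all centres to a common root by edges of length $N$. In the resulting tree metric, each neuron first meets the other members of its module in the order $1,2,3,\dots$, and then meets the remaining neurons. We call this the \emph{modular geometry}. The first members of a module act as its hubs.

\subsection{Fixed in-degree}

Fix an integer $k_0\ge3$ and a number $c\in(k_0-1,k_0)$, and take $\alpha=(\log N)/c$. Then $P_\alpha(k_0)\to1$. Fix $\theta$ and put $q_0=\lceil(k_0+\theta)/2\rceil$. Clamping one synapse to the active or the inactive state gives the maps
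\begin{equation}
F_+(y)=\Prob\bigl(\Bin(k_0-1,y)\ge q_0-1\bigr),\qquad
F_-(y)=\Prob\bigl(\Bin(k_0-1,y)\ge q_0\bigr).
\end{equation}
Let $\underline x$ be the largest fixed point of $F_+$ in $[0,1)$, and let $\overline x$ be the smallest fixed point of $F_-$ in $(0,1]$.

\begin{theorem}[Exact window at fixed in-degree]\label{thm:degree}
Assume $2\le q_0\le k_0-1$, and fix $x$.

(a) In every geometry and for every $\rho$, the following holds. If $x<\underline x$, then for each $\varepsilon>0$ there is a $t_0$, independent of $N$, such that w.h.p.\ $x_N(t)\le\varepsilon$ for all $t\ge t_0$. If $x>\overline x$, the same holds with $x_N(t)\ge1-\varepsilon$.

(b) In the modular geometry with $\rho=0$, if $\underline x<x<\overline x$, there is a $\delta>0$ such that w.h.p.\ $\delta\le x_N(t)\le1-\delta$ for all $t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:degree}. For $\theta=0$ and $k_0=5$ one finds $\underline x=1-\overline x=(5-\sqrt{13})/6$. For $\theta=0$ and $k_0=3$ the window is all of $(0,1)$. At that degree, the degree law alone determines the outcome for no initial activity in $(0,1)$.

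\subsection{Fixed crowding strength}

Now fix $\alpha>0$, so that $\kappa=\alpha^{-1}\log N+O(1)$. Let $\theta$ depend on $N$, and put
\begin{equation}
z=\frac{\kappa+\theta}{2\kappa},\qquad w=\frac{\log\log N}{\log N}.
\end{equation}
We write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Exact window at fixed $\alpha$]\label{thm:alpha}
Assume that $z$ converges to a limit in $(0,1)$. Then $F_\alpha$ has a fixed point $x^*=z+o(1)$, and every such fixed point satisfies
\begin{equation}\label{eq:xstar}
x^*=z+\sqrt{z(1-z)/\kappa}\;\Phi^{-1}(z)+O(1/\log N).
\end{equation}
Fix $\varepsilon>0$ and $\rho\in[0,1]$.

(a) In every geometry, if $x\le x^*-[(1-\rho)(1-z)+\varepsilon]w$, then w.h.p.\ all neurons are inactive for all $t\ge3$. If $x\ge x^*+[(1-\rho)z+\varepsilon]w$, then w.h.p.\ all are active for all $t\ge3$.

(b) In the modular geometry with $\rho=0$, if
\[
x^*-(1-z-\varepsilon)w\le x\le x^*+(z-\varepsilon)w,
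\]
then w.h.p.\ one module is fully active and another is fully inactive for all $t\ge3$.
\end{theorem}

The proof is in Appendix~\ref{app:alpha}. Without rewiring the window has width $(1+o(1))w$, whatever the values of $\alpha$ and $z$. To leading order, $w$ is the share of a neuron's inputs that come from its first $\log N$ candidates. Up to $o(w)$, the endpoints solve $(1-w)x+w=x^*$ and $(1-w)x=x^*$. They are therefore obtained by clamping those inputs, just as in Theorem~\ref{thm:degree}.

For comparison, a Poisson degree law with the same mean has its HMF fixed point at $z+[\Phi^{-1}(z)+o(1)]/(2\sqrt\kappa)$, by the central limit theorem. Unless $z\to1/2$, this differs from Eq.~\eqref{eq:xstar} by an amount of order $(\log N)^{-1/2}\gg w$. The shape of the degree law then shifts the predicted boundary by far more than the width of the window.

\section{Non-absorbing outcomes at low threshold}

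Theorem~\ref{thm:alpha} confines non-absorbing outcomes to the vicinity of the boundary when the quorum is proportional to the degree. At low quorum this fails even on a ring. Let $q=(\kappa+\theta)/2$ be the mean quorum, and let $S_\infty$ be the set of neurons that are active at infinitely many times.

\begin{theorem}[Persistence transition]\label{thm:assembly}
Fix $\alpha>0$, $\rho\in[0,1]$ and $\chi\in(0,1)$. Suppose that
\begin{equation}
\frac{q}{(2\alpha^{-1}\log N)^{1/3}}\longrightarrow\gamma\in(0,\infty),\qquad x=\chi q/\kappa .
\end{equation}

(a) If $\gamma>1$ or $\rho=1$, then in every geometry w.h.p.\ $S_\infty=\emptyset$.

(b) If $\gamma<1$ and $\rho<1$, then in every geometry w.h.p.\ $|S_\infty|\le N^{1-\gamma^3+o(1)}$. On a periodic lattice of any fixed dimension with nearest-first ordering, w.h.p.\ at least $N^{1-\gamma^3-o(1)}$ neurons are active at all times.
\end{theorem}

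The proof is in Appendix~\ref{app:assembly}. The exponent $1/3$ reflects crowding. A self-sustaining assembly needs about $q$ neurons, and each must accept about $q$ prescribed candidates at a cost of $e^{-\alpha q^2/2}$. The total cost $e^{-\alpha q^3/2}$ competes with the $N$ possible locations.

\section{Discussion}

\subsection{Summary: the first $\log N$ candidates}

A random state on $N$ neurons contains fully aligned groups of size about $\log N$. If no neuron depends appreciably on so small a group, mean-field theory in the ordered phase holds forever. Crowding lets a neuron depend on such a group through one synapse at fixed degree, and through a share $w$ of its synapses at fixed $\alpha$. Theorems~\ref{thm:degree} and~\ref{thm:alpha} show that no geometry can exploit more than this, and that without rewiring one geometry exploits all of it.

\subsection{Implications for spatial networks}

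At fixed $\alpha$ and proportional quorum, Theorem~\ref{thm:alpha} proves the basin-boundary claim of Ref.~\cite{Fukushima} for all geometries at once. Its claim about non-absorbing outcomes needs qualification. At low quorum these outcomes can be permanent, and they occur far below threshold. Their exponent is the same for every $\rho<1$, although they vanish at $\rho=1$.

\subsection{Limitations and future directions}

The windows are extremal over geometries. We do not determine the behaviour of a ring inside them, and in particular we do not classify the outcomes seen at $N=500$ in Ref.~\cite{Fukushima}. Optimality is proved only for $\rho=0$. In Theorem~\ref{thm:alpha}(b), the two modules exhibited contain a vanishing fraction of the neurons. Theorem~\ref{thm:diffuse} excludes chaotic and marginal fixed points. Convergence on the scale $\log\log N$ is slow, and asynchronous updates are not treated.

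\appendix

\section{Two tools}\label{app:tools}

Suppose that in each of finitely many rounds, every neuron is asked whether its wiring lies in some event. The event may depend on $S_0$ and on all earlier answers of all neurons. Running the dynamics is an example: round $t$ asks whether the neuron fires when the active set is $S_{t-1}$. Let $C_j$ be the set of wirings consistent with the answers that $j$ has given so far.

\begin{lemma}[Interval representation]\label{lem:interval}
The wirings can be coupled with independent uniform variables $U_j\in[0,1)$, independent of $S_0$, so that the answers arise as follows. Initially $I_j=[0,1)$. When $j$ is asked about an event $\mathcal E$, cut $I_j$ into a left part of length $\Prob_j(C_j\cap\mathcal E)$ and a right part. The answer is yes if $U_j$ is in the left part, and $I_j$ is replaced by the part containing $U_j$. Moreover:

(i) after $t$ rounds, $|I_j|=\Prob_j(C_j)$ and $\E(1/|I_j|)\le2^t$;

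(ii) if the events put to $j$ after round $t$ are increasing, the answer to any such event $\mathcal E$ is yes exactly when $U_j-\min I_j<\Prob_j(C_j\cap\mathcal E)$, with $I_j$ and $C_j$ taken at round $t$.
\end{lemma}

\begin{proof}
Fix $S_0$ and a complete table of answers. All questions are then determined. By independence, the wirings produce this table with probability $\prod_j\Prob_j(C_j)$. The interval procedure produces it with probability $\prod_j|I_j|$, and $|I_j|=\Prob_j(C_j)$ by induction. The two laws agree, so we may generate the table from the $U_j$ and then sample the wirings conditionally on it.

Given the earlier answers, each of the two parts is selected with probability equal to its relative length. Each round therefore multiplies the expectation of $1/|I_j|$ by at most two. For (ii), successive left parts are adjacent and their lengths add.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
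Give the neurons independent labels $Y_i$. Let $\mathcal E(Y)$ be a set of wirings such that membership depends only on the wiring and on the labels of its inputs. Put $\varphi_j=\Prob_j(\mathcal E(Y))$. For every set $V$ of neurons,
\[
\Prob\Bigl(\bigl|\varphi_j-\E[\varphi_j\mid (Y_i)_{i\notin V}]\bigr|>\delta\Bigr)\le2\exp\Bigl(-2\delta^2\Big/\sum_{i\in V}p_{ij}^2\Bigr).
\]
\end{lemma}

\begin{proof}
Changing $Y_i$ changes $\varphi_j$ by at most $p_{ij}$. The claim is then the bounded-differences inequality~\cite{McDiarmid}, applied conditionally on the labels outside $V$.
\end{proof}

Under Eq.~\eqref{eq:diffuse}, a union bound gives $\max_j|\varphi_j-\E\varphi_j|\to0$ in probability.

\section{Proof of Theorem~\ref{thm:diffuse}}\label{app:diffuse}

\subsection{Finite times}

For words $h\in\{0,1\}^t$, construct nested intervals $J(h)$ of length $\Prob((\xi_1,\dots,\xi_t)=h)$, placing the letter $1$ on the left at each cut. Let $\xi^{(j)}_0=s_j(0)$, and read the rest of $\xi^{(j)}$ from the intervals containing $U_j$. These \emph{ideal} trajectories are independent copies of $\xi$.

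Apply Lemma~\ref{lem:interval} to the first $t$ steps of the dynamics. Define intervals $I_j(h)$ in the same order, with length equal to the $\Prob_j$-probability of producing $h$ from $S_0,\dots,S_{t-1}$. The actual word of $j$ is the one with $U_j\in I_j(h)$. Corresponding endpoints of $I_j(h)$ and $J(h)$ differ by at most
\[
\Delta_t=\max_j\sum_h\bigl||I_j(h)|-|J(h)|\bigr| .
\]
Let $B_t$ be the set of neurons whose actual and ideal trajectories differ by time $t$. We claim that, for fixed $t$,
\begin{equation}\label{eq:finite}
\Delta_t\to0,\qquad \max_j\Prob_j(\text{some input lies in }B_t)\to0
\end{equation}
in probability.

This is trivial for $t=0$. Assume it for $t-1$. Replacing the actual trajectories of the inputs by ideal ones then changes every $|I_j(h)|$ by $o(1)$. After the replacement, the mean is $|J(h)|+o(1)$, because distinct inputs carry independent copies of $\xi$. Lemma~\ref{lem:conc}, with labels $(s_i(0),U_i)$, gives $\Delta_t\to0$.

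Next let $E_{t,\delta}$ be the set of neurons whose $U_j$ lies within $\delta$ of an endpoint of some $J(h)$. Neurons belong to it independently, with probability at most $2^{t+1}\delta$. If $\Delta_t\le\delta$, then $B_t\subseteq E_{t,\delta}$. By Lemma~\ref{lem:conc}, the second quantity in Eq.~\eqref{eq:finite} is w.h.p.\ at most $2^{t+1}\delta\,\E_\nu k+o(1)$. Since $\delta$ is arbitrary, the claim follows.

\subsection{The mean-field trajectory freezes}

Fix $\lambda\in(\Lambda(x_\infty),1)$ and put $d_t=\Prob(\xi_t\ne\xi_{t-1})$. Change the inputs of the root, one at a time, from their states at time $t-1$ to their states at time $t$. If $\xi_{t+1}\neq\xi_t$, some input changes while it is pivotal. An input changes with probability $d_t$, independently of whether it is pivotal. The other inputs are independent, with means $x_{t-1}$ or $x_t$. Dominated convergence therefore gives $d_{t+1}\le\lambda d_t$ for large $t$. Hence $\sum_td_t<\infty$, and $\xi$ is eventually constant.

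\subsection{Confining all later changes}

Fix a large $t$. For a set $Z$ of neurons, let $\mathcal E(Z)$ be the set of wirings whose output on $S_{t-1}$ can be changed by altering states in $Z$. Define
\[
Z_0=S_{t-1}\triangle S_t,\qquad Z_{m+1}=Z_0\cup\{j:\text{the wiring of $j$ lies in }\mathcal E(Z_m)\}.
\]
These sets increase and reach a limit $Z_\infty$ within $N$ steps. We have
\begin{equation}\label{eq:confine}
S_u\triangle S_{t-1}\subseteq Z_\infty\qquad\text{for all }u\ge t-1.
\end{equation}
Indeed, if this holds at time $u$ and $j\notin Z_\infty$, then $s_j(u+1)=s_j(t)=s_j(t-1)$. In Lemma~\ref{lem:interval}, we use the increasing events $\mathcal E(Z_m)$ as the questions after round $t$.

We now build an independently chosen set that contains $Z_\infty$. Given nonnegative numbers $b=(b_h)_{h\in\{0,1\}^t}$, \emph{mark} a neuron $j$ with ideal word $h$ if
\[
\xi^{(j)}_t\ne\xi^{(j)}_{t-1},\quad\text{or}\quad j\in E_{t,\delta},\quad\text{or}\quad U_j-\min J(h)<b_h .
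\]
A mark depends only on $(s_j(0),U_j)$, and its probability satisfies
\begin{equation}\label{eq:beta}
\beta(b)\le d_t+2^{t+1}\delta+\sum_hb_h .
\end{equation}
Feed independent ideal neurons into a rule from $\nu$. Let $\Psi_h(b)$ be the probability that it produces $h$ and that its last output can be changed by altering marked inputs. Such a change requires a marked pivotal input or at least two marked inputs. Thus, with $\beta=\beta(b)$,
\begin{equation}\label{eq:psi}
\sum_h\Psi_h(b)\le\beta\Lambda(x_{t-1})+\E_\nu\min\{k\beta,(k\beta)^2\}\le\lambda\beta .
\end{equation}
The last step holds for large $t$ and for $\beta$ below a constant $\beta_0>0$ independent of $t$, because the expectation is $o(\beta)$.

Choose $t$ and then $\delta$ so that $\varepsilon_0:=d_t+2^{t+2}\delta\le(1-\lambda)\beta_0$. Iterate the continuous increasing map $b_h\mapsto\Psi_h(b)+2\delta$ from $b=0$. By Eqs.~\eqref{eq:beta} and~\eqref{eq:psi}, each iteration replaces $\beta$ by at most $\varepsilon_0+\lambda\beta$. The iterates therefore converge to a vector $b$ with
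\[
b_h=\Psi_h(b)+2\delta,\qquad \beta(b)\le\varepsilon_0/(1-\lambda).
\]
Let $Z^*$ be the corresponding marked set. By Eq.~\eqref{eq:finite} and Lemma~\ref{lem:conc}, w.h.p.\ $\Delta_t\le\delta$ and, for all $j$ and $h$,
\begin{equation}\label{eq:super}
\Prob_j\bigl(\text{the wiring produces $h$ from $S_0,\dots,S_{t-1}$ and lies in }\mathcal E(Z^*)\bigr)\le\Psi_h(b)+\delta .
\end{equation}

Work on this event. An unmarked neuron agrees with its ideal trajectory up to time $t$, so $Z_0\subseteq Z^*$. Suppose that $Z_m\subseteq Z^*$ and that an unmarked neuron $j$, with word $h$, belongs to $Z_{m+1}$. Lemma~\ref{lem:interval}(ii) and Eq.~\eqref{eq:super} give
\[
U_j<\min I_j(h)+\Psi_h(b)+\delta\le\min J(h)+b_h .
\]
Then $j$ is marked, a contradiction. Hence $Z_\infty\subseteq Z^*$.

By Eq.~\eqref{eq:confine}, unmarked neurons never change after time $t$. The probability in Eq.~\eqref{eq:coupling} is therefore at most
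\[
\frac{\varepsilon_0}{1-\lambda}+\sum_{u>t}d_u+o(1).
\]
The first two terms can be made arbitrarily small, so a diagonal choice of $t$ and $\delta$ proves Eq.~\eqref{eq:coupling}. Finally, the ideal activity converges to $x_t$ uniformly in time. This follows from the law of large numbers at finitely many times, together with the summability of $d_t$. Markov's inequality and Eq.~\eqref{eq:coupling} transfer the convergence to $x_N(t)$. \qed

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

The wait for the $r$-th acceptance is geometric with mean $N^{(r-1)/c}$. Since $k_0-1<c<k_0$, a given neuron w.h.p.\ accepts exactly $k_0$ candidates, all of rank at most $N^{1-c'}$ for some $c'>0$. The identity $\E e^{\alpha k}=1+(e^\alpha-1)(N-1)$ of Ref.~\cite{Fukushima} and Jensen's inequality give $\kappa\le c+1$.

Every candidate after the first is accepted with probability at most $N^{-1/c}$. Rewiring adds $O(1/N)$ to each $p_{ij}$. Once the first synapse of every neuron is replaced by a constant, Eq.~\eqref{eq:diffuse} therefore holds in every geometry.

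For $2\le r<m$, the map $y\mapsto\Prob(\Bin(m,y)\ge r)$ has exactly one fixed point in $(0,1)$, and its derivative vanishes at $0$ and $1$ (Lemma~4 in the arXiv version of Ref.~\cite{RCF}). For $r=1<m$, it lies above the diagonal on $(0,1)$ and its derivative vanishes at $1$. Orbits of $F_+$ thus decrease to $0$ from below $\underline x$ and increase to $1$ from above $\underline x$. In both cases $F_+'$ vanishes at the limit. By the flip symmetry, it suffices to prove the upper bound in (a) and the lower bound in (b).

(a) Clamp every first synapse to $1$. This can only enlarge the active set. Theorem~\ref{thm:diffuse}, with the map $F_+$, gives the claim.

(b) Define a comparison process $S'_t$ by clamping every first synapse to $1$ and every input from another module to $0$. Its modules evolve independently. Each has $N^{1-o(1)}$ neurons and satisfies the hypotheses of Theorem~\ref{thm:diffuse} with the map $F_+$.

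Let $y_t$ be the orbit of $x>\underline x$ under $F_+$. Since $F_+'(1)=0$, we have $\sum_t(1-y_t)<\infty$. The events $\{\xi_t=1\}$ are increasing in the independent initial states on the tree, so they are positively correlated~\cite{Harris}. Hence
\[
\Prob(\xi_t=1\text{ for all }t)\ge\pi:=\prod_{t\ge0}y_t>0 .
\]
Call a module \emph{good} if, in the comparison process, its first two neurons are always active and its active fraction is always at least $x/2$. By Theorem~\ref{thm:diffuse}, this has probability at least $\pi^2-o(1)$. The number of modules diverges, so w.h.p.\ at least a fraction $\pi^2/2$ of them are good.

Within a good module, $S'_t\subseteq S_t$ for all $t$, by induction. Indeed, the first synapse of each member comes from the first or the second neuron of the module. That neuron is active in $S'_t$, hence in $S_t$, so its actual state equals the clamped value. It follows that w.h.p.\ $x_N(t)\ge x\pi^2/5$ for all $t$. \qed

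\section{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}

\subsection{Estimates for the crowding rule}

Write $n=\log N$, $\ell=\log n$ and $\eta=2n^{-5}$. Constants do not depend on the geometry. A quantity is \emph{small} if it decays faster than every power of $1/n$, and \emph{negligible} if it decays faster than every power of $1/N$.

Let $R_m$ be the number of acceptances among the first $m$ candidates, and let $p_m$ be the probability of accepting the $m$-th. We use the following facts from Appendix~B of Ref.~\cite{Fukushima}: $p_m$ is nonincreasing, $R_m$ has bounded variance, and
\begin{equation}\label{eq:source}
\E e^{\alpha R_m}=1+(e^\alpha-1)m,\qquad \E R_m=\alpha^{-1}\log m+O(1).
\end{equation}
We do not use the pointwise asymptotic for $p_m$ stated there. Summing $p_u$ over $m/2<u\le m$ gives $p_m=O(1/m)$.

Two further events have negligible probability, uniformly in $m<N$:
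\begin{equation}\label{eq:tails}
R_m\le\alpha^{-1}\log m-\ell^2,\qquad\text{and}\qquad k\ge\kappa+n^{2/3}.
\end{equation}
For the first, the acceptance probability is at least $e^{\alpha\ell^2}/m$ until the count exceeds the stated level, so a binomial lower-tail bound applies. For the second, the count ever advances from $\lceil n/\alpha\rceil+a$ with conditional probability at most $e^{-\alpha a}$. Multiplying these bounds gives $\exp[-\Omega(n^{4/3})]$. Consequently, if $i$ has rank $m$ in the list of $j$,
\begin{equation}\label{eq:pij}
p_{ij}\le(1-\rho)p_m+O(n/N).
\end{equation}

Call the first $\lceil n^{12}\rceil$ candidates of a neuron \emph{near} and the others \emph{far}. A wiring is \emph{typical} if it has $r\le\ell^2$ near inputs and $|k-\kappa|\le2\ell^2$. By Eqs.~\eqref{eq:source} and~\eqref{eq:tails} and Markov's inequality, atypical wirings have small probability. Here we also use that a rewired edge lands on a near candidate with probability $O(n^{13}/N)$.

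Let $f_j(S)$ be the $\Prob_j$-probability of firing when the active set is $S$. The far candidates satisfy $\sum_ip_{ij}^2=O(n^{-12})$. So if the members of $S$ are chosen independently, Lemma~\ref{lem:conc} shows that w.h.p., for all $j$,
\begin{equation}\label{eq:far}
\bigl|f_j(S)-\E[f_j(S)\mid\text{the states of the near candidates of }j]\bigr|\le n^{-5}.
\end{equation}

\subsection{The first step}

Put $\sigma=\sqrt{\kappa z(1-z)}$ and $v=\kappa(x-z)/\sigma$, and suppose that $v=O(1)$. Consider a typical wiring with $r$ near inputs, of which $y$ are active. Average over the initial states of its far inputs. By the Berry--Esseen theorem, it fires with probability
\[
\Phi\Bigl(v+\frac{(y-rx)+(k-\kappa)(x-\frac12)}{\sigma}\Bigr)+O(n^{-1/2}).
\]
Expand about $v$, with remainder $O(\ell^4/n)$, and average over the wiring. Atypical wirings contribute a small error, by the Cauchy--Schwarz inequality. Since $\E(k-\kappa)=0$, Eq.~\eqref{eq:far} gives w.h.p., for all $j$,
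\begin{equation}\label{eq:first}
f_j(S_0)=\Phi(v)+\frac{\Phi'(v)}{\sigma}L_j+O(n^{-1/2}),\qquad
L_j=\sum_{i\text{ near}}p_{ij}\,\bigl(s_i(0)-x\bigr).
\end{equation}

The same calculation with no near candidates gives $F_\alpha(x)=\Phi(v)+O(n^{-1/2})$. Put $v_0=\Phi^{-1}(z)$. Then $F_\alpha(x)-x$ changes sign between $v=v_0-1$ and $v=v_0+1$, so a fixed point exists. Any fixed point $x^*=z+o(1)$ has $v=O(1)$, by Chebyshev's inequality. It therefore has $v=v_0+O(n^{-1/2})$, which is Eq.~\eqref{eq:xstar}.

Since $L_j=O(\ell)$, for $x=x^*+O(w)$ Eq.~\eqref{eq:first} becomes
\begin{equation}\label{eq:first2}
f_j(S_0)=z+\frac{\Phi'(v_0)}{\sigma}\bigl[\kappa(x-x^*)+L_j+O(1)\bigr].
\end{equation}
Candidates of rank above $n$ have $\sum_ip_{ij}^2=O(1/n)$. By Hoeffding's inequality, w.h.p.\ they contribute $O(1)$ to every $L_j$. Equations~\eqref{eq:source} and~\eqref{eq:pij} then give
\begin{equation}\label{eq:L}
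L_j\le(1-\rho)(1-z)\,\ell/\alpha+O(1)\qquad\text{for all }j.
\end{equation}
Note that $\ell/\alpha=\kappa w+o(1)$.

\subsection{Two further steps}

\begin{lemma}\label{lem:extinct}
Fix $S_0$, constants $c,C>0$, and a set $G$ of neurons. Suppose that each member of $G$ has at most $2\kappa/\ell$ inputs outside $G$, except with negligible probability. Suppose also that $f_j(S_0)\le z-c\ell/\sqrt n$ on $G$, and that $f_j(S_0)\le z+C\ell/\sqrt n$ everywhere. Then w.h.p.\ $S_t\cap G=\emptyset$ for all $t\ge3$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:interval}. The set $S_1=\{j:U_j<f_j(S_0)\}$ has independently chosen members. Take a typical wiring of $j\in G$ with at most $2\kappa/\ell$ inputs outside $G$. Even if all its near inputs are active, its expected number of inputs in $S_1$ is at most $z\kappa-\Omega(\ell\sqrt n)$. Its quorum is $z\kappa+O(\ell^2)$. By Hoeffding's inequality, it fires with probability $\exp[-\Omega(\ell^2)]$. Equation~\eqref{eq:far} now shows that w.h.p.\ $f_j(S_1)\le\eta$ throughout $G$.

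On this event $S_2\subseteq Z\cup G^c$, where
\[
Z=\bigl\{j:U_j\in[0,\eta)\cup[f_j(S_0),f_j(S_0)+\eta)\bigr\}.
\]
Neurons belong to $Z$ independently, with probability at most $2\eta$. Apart from a negligible set of wirings, a member of $G$ has at most $2\kappa$ inputs and needs at least $z\kappa/2$ of them in $Z$ to fire on $Z\cup G^c$. This has probability at most $2^{2\kappa}(2\eta)^{z\kappa/2}$, so $\E f_j(Z\cup G^c)$ is negligible. By Markov's inequality, w.h.p.\ $f_j(S_2)\le N^{-2}$ throughout $G$.

Given the first two rounds, $j$ fires in the third with probability at most $f_j(S_2)/|I_j|$. By Lemma~\ref{lem:interval}(i), the expected number of $j\in S_3$ with $f_j(S_2)\le N^{-2}$ is at most $4/N$. Hence w.h.p.\ $S_3\cap G=\emptyset$. Finally, w.h.p.\ every member of $G$ has fewer inputs outside $G$ than its quorum, so $G$ stays inactive.
\end{proof}

\subsection{Conclusion}

By the flip symmetry, it suffices to prove the statements about inactive neurons.

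(a) By monotonicity, take $x=x^*-[(1-\rho)(1-z)+\varepsilon]w$. Equations~\eqref{eq:first2} and~\eqref{eq:L} show that w.h.p.\ $S_0$ satisfies Lemma~\ref{lem:extinct}, with $G$ the whole network.

(b) Put $H=\lfloor n/\ell^2\rfloor$. The first $H$ neurons of a module are all initially inactive with probability $\exp[-O(n/\ell^2)]$. There are at least $e^{n/\ell}$ modules, so w.h.p.\ this happens in some module $G$.

For $j\in G$, the first $H-1$ candidates are inactive, and ranks from $H$ to $n$ contribute $O(\log\ell)$ to $L_j$. Thus $L_j\le-(z-o(1))\ell/\alpha$. Since $\kappa(x-x^*)\le(z-\varepsilon+o(1))\ell/\alpha$, Eq.~\eqref{eq:first2} gives both bounds on $f_j(S_0)$ required by Lemma~\ref{lem:extinct}.

A member of $G$ has $k-R_{|G|-1}$ inputs outside $G$, and $\log|G|=n-n/\ell+O(1)$. By Eq.~\eqref{eq:tails}, this number exceeds $2\kappa/\ell$ with negligible probability. The choice of $G$ depends only on $S_0$, so the lemma applies. \qed

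\section{Proof of Theorem~\ref{thm:assembly}}\label{app:assembly}

We keep the notation and the estimates \eqref{eq:source}--\eqref{eq:far}, none of which restricts $\theta$. Put $q'=\lfloor q-\ell^2\rfloor$ and $K=\lfloor2\kappa\rfloor$. By Eq.~\eqref{eq:tails}, w.h.p.\ every neuron has quorum at least $q'$ and in-degree at most $K$. All events below are intersected with this one.

A typical wiring has at most $\ell^2$ near inputs, and the expected number of its active far inputs is $(\chi+o(1))q$. A Chernoff bound and Eq.~\eqref{eq:far} show that w.h.p.\ $f_j(S_0)\le\eta$ for all $j$. For the upper bounds we fix such an $S_0$.

\subsection{Counting rooted sets}

For $d\le q'$, the probability that $d$ prescribed neurons are all inputs of a given neuron is at most
\begin{equation}\label{eq:prescribed}
\sum_{u=0}^d\binom du e^{-\alpha\binom{d-u}2}\Bigl(\frac{2K}N\Bigr)^u\le2^de^{-\alpha\binom d2}.
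\end{equation}
Here $u$ of them are reached by rewiring. The others must be accepted, and the $a$-th of these is proposed when the count is at least $a-1$. The inequality uses $2K/N\le e^{-\alpha d}$. If $\rho=1$, the probability is at most $(2K/N)^d$.

A set $W$ is \emph{rooted at} $j\in W$ if every member has a directed path to $j$ inside $W$. Explore such a set from $j$ in breadth-first order. On reaching a neuron $v$, reveal its wiring, and take as its children those of its inputs in $W$ that have not yet been found. Record the positions of the children in the input list of $v$. For $|W|=m$, this record is a rooted subtree of the $K$-ary tree with $m$ vertices, so there are at most $(eK)^m$ records.

A fixed root and record specify an exploration that reveals one new independent wiring at each step. We abort it if a recorded position is missing or points to a neuron already found. Suppose that $v$ has $c_v$ children and at least $q'$ inputs in $W$. Then at least $d_v=\max(q'-c_v,0)$ of its inputs were found before its wiring was revealed. By Eq.~\eqref{eq:prescribed}, this has conditional probability at most
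\begin{equation}\label{eq:cost}
(2m)^{d_v}e^{-\alpha\binom{d_v}2}.
\end{equation}

\subsection{Upper bounds}

Call a set \emph{supported} if each member either lies in $S_1$ or has at least $q'$ inputs in the set. Let $n\le m\le n^2$. In any record, at least $m/2$ vertices have $c_v\le q'/2$. Each of these meets the support condition with conditional probability at most $2\eta$, by Eq.~\eqref{eq:cost} and $f_v(S_0)\le\eta$. A rooted supported set of size $m$ therefore exists with probability at most
\[
N(eK)^m(2\eta)^{m/2}\le Nn^{-m}.
\]
Hence w.h.p.\ there is no such set with size in $[n,n^2]$.

We use this gap in sizes in the manner of Aizenman and Lebowitz~\cite{AL}. We claim that every neuron active at a time $t\ge1$ is the root of a supported set of size less than $n$. For $t=1$, take the singleton. A neuron active at time $t+1$ has $q'$ inputs active at time $t$. Together with their sets, it forms a rooted supported set of size at most $1+q'n\le n^2$. By the gap, this size is less than $n$.

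For $j\in S_\infty$, let $W_j$ be the set of neurons with a path to $j$ inside $S_\infty$. Every member of $W_j$ has at least $q'$ inputs in $W_j$. Moreover $|W_j|<n$. Otherwise, add its members in breadth-first order, each with its supported set. The union remains rooted at $j$ and supported, and at some stage its size lies in $[n,2n]$, which is impossible.

For a record with $m$ vertices, $\sum_vd_v\ge m(q'-1)$. By Eq.~\eqref{eq:cost} and convexity, the probability that $j$ is the root of a set with the properties of $W_j$ is at most
\[
\sum_{q'\le m<n}\Bigl[eK(2n)^{q'}e^{-\alpha\binom{q'-1}2}\Bigr]^m
=e^{-(1-o(1))\alpha q^3/2}=N^{-\gamma^3+o(1)} .
\]
Markov's inequality gives the upper bound in (b), and it gives (a) for $\gamma>1$. If $\rho=1$, the bracket may be replaced by $eK(2nK/N)^{q'-1}$. The sum is then negligible, which completes (a).

\subsection{Lower bound on lattices}

Fix any tie-breaking order within distance shells. Take a segment of $m=\lceil q+\ell^2\rceil+1$ consecutive sites on a lattice line. For each member, consider the candidates no farther away than the farthest other member. Require it to accept its first candidate and all other members, and to reject the rest of these candidates.

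The acceptance probabilities have product at least $e^{-\alpha\binom m2}$. At distances in $(d,d+1]$ there are at most $(2d+3)^D$ candidates, and each rejection there occurs at count at least $\max(1,d)$. The rejection probabilities therefore have product at least
\[
c_0=\prod_{d\ge0}\bigl(1-e^{-\alpha\max(1,d)}\bigr)^{(2d+3)^D}>0 .
\]

Each later proposal increases the conditional mean of $e^{\alpha R}$ by $e^\alpha-1$. Given the required history, $\E e^{\alpha k}\le e^{\alpha m}+e^\alpha N=O(N)$. So with conditional probability at least $1/2$ we have $k\le\kappa+\ell^2$, and the quorum is then at most $m-1$.

Require also that no edge within the segment is rewired and that all its sites start active. The segment then stays active forever. All these requirements hold with probability at least
\[
\Bigl[\tfrac12c_0\,x\,(1-\rho)^m e^{-\alpha\binom m2}\Bigr]^m=N^{-\gamma^3-o(1)} .
\]
There are at least $N/(2m)$ disjoint segments, and their events are independent. For $\gamma<1$, Chebyshev's inequality gives the lower bound in (b). \qed

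\begin{thebibliography}{99}
\bibitem{Fukushima} M. Fukushima, Analytically tractable model of synaptic crowding explains emergent small-world structure and network dynamics, arXiv:2603.19320 (2026).
\bibitem{Amari74} S. Amari, A method of statistical neurodynamics, Kybernetik \textbf{14}, 201 (1974).
\bibitem{AYK} S. Amari, K. Yoshida, and K. Kanatani, A mathematical foundation for statistical neurodynamics, SIAM J. Appl. Math. \textbf{33}, 95 (1977).
\bibitem{DP} B. Derrida and Y. Pomeau, Random networks of automata: a simple annealed approximation, Europhys. Lett. \textbf{1}, 45 (1986).
\bibitem{RCF} W. S. Rossi, G. Como, and F. Fagnani, Threshold models of cascades in large-scale networks, IEEE Trans. Netw. Sci. Eng. \textbf{6}, 158 (2019); arXiv:1604.05490.
\bibitem{GoelSah} G. Goel and A. Sah, Majority dynamics on sparse random graphs, arXiv:2609.14957 (2026).
\bibitem{DMP} N. Detering, T. Meyer-Brandis, and K. Panagiotou, Bootstrap percolation in directed inhomogeneous random graphs, Electron. J. Combin. \textbf{26}, P3.12 (2019).
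\bibitem{Peski} M. P\k{e}ski, Fuzzy conventions, arXiv:2108.13474 (2021).
\bibitem{TE} T. Tlusty and J.-P. Eckmann, Remarks on bootstrap percolation in metric networks, J. Phys. A \textbf{42}, 205004 (2009); arXiv:0902.3384.
\bibitem{Sellke} T. Sellke, On the asymptotic distribution of the size of a stochastic epidemic, J. Appl. Probab. \textbf{20}, 390 (1983).
\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos, Maximizing the spread of influence through a social network, in \emph{Proc. 9th ACM SIGKDD} (2003), p.~137.
\bibitem{Morris} R. Morris, Counting large numbers of events in small registers, Commun. ACM \textbf{21}, 840 (1978).
\bibitem{Flajolet} P. Flajolet, Approximate counting: a detailed analysis, BIT \textbf{25}, 113 (1985).
\bibitem{Kleinberg} J. Kleinberg, Navigation in a small world, Nature \textbf{406}, 845 (2000).
\bibitem{McDiarmid} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
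\bibitem{Harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. \textbf{56}, 13 (1960).
\bibitem{AL} M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation, J. Phys. A \textbf{21}, 3801 (1988).
\end{thebibliography}

\end{document}
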